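# Regret Minimization in Extensive Games with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization and its successors keep a number for each of a player's $N$ pairs of an information set and an action. A pure strategy can be written in $W$ bits, and $W$ is often near $\sqrt N$ or smaller. We show that the memory of about one pure strategy is enough to minimize regret. For every game with perfect recall, every budget $W\le S\le N$, and every fixed sequence of $T$ opposing strategies, our algorithm uses memory about $S$ and has average regret about $\sqrt{NW/(ST)}$. Here "about" hides an arbitrarily small power of $NT$, and we prove a lower bound that matches up to this factor. Against adaptive opponents, memory about $W\sqrt N/\epsilon$ suffices for regret $\epsilon$. Self-play therefore computes approximate equilibria in sublinear memory when $W$ is polynomially smaller than $\sqrt N$.

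## 1 Introduction

Regret minimization is the standard approach to large games of imperfect information, and memory largely determines how large those games can be. Counterfactual regret minimization (CFR), due to Zinkevich, Johanson, Bowling and Piccione [1], stores one regret for each of the player's $N$ pairs of an information set and an action. A pure strategy is much smaller than this table, because it says nothing about the information sets that its own actions avoid. Write $W$ for the number of bits needed to specify one. If the player alternates between binary actions and binary observations, then $W=\Theta(\sqrt N)$.

With unlimited memory, the bound of [1] has been sharpened as far as possible. Exponential weights over pure strategies can be simulated with a table of size $O(N)$ and has average regret $O(\sqrt{W/T})$ [2, 3], which is optimal [4]. The table itself has been reduced through imperfect recall [5], regression [6], decomposition [7] and pruning [8]. Those savings depend, respectively, on near-isomorphic parts of the game, an accurate regressor, separable subgames, and suboptimal actions.

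The closest work to ours concerns a single information set with $n$ actions. Srinivas et al. [9] proved a memory lower bound, and Peng and Zhang [10] obtained vanishing regret in sublinear memory. Peng and Rubinstein [11] achieved average regret $\tilde O(\sqrt{n/(ST)})$ with memory $S$ against fixed sequences. Applied to the pure strategies of an extensive game, their bound has $n=2^W$.

We replace this exponential dependence by the optimal polynomial one, $\sqrt{NW/(ST)}$, up to an arbitrarily small power of $NT$. To our knowledge, no polynomial regret bound was previously known for general game trees with memory near $W$. Section 2 sets out the model and Section 3 gives the algorithm. Section 4 treats adaptive opponents and self-play, and Section 5 gives lower bounds.

## 2 Extensive Games, Regret, and Memory

We use the finite extensive games and the notation of [1]. Fix a player $i$ with perfect recall. Discard information sets that have only one action, and assume that at least one information set remains.

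A **sequence** is a pair $(I,a)$ with $I\in\mathcal I_i$ and $a\in A(I)$, and $N$ is the number of sequences. Let $\mathcal V$ be the set of pure strategies, identifying two that differ only at information sets their own actions avoid. Put $W=\log_2|\mathcal V|$, so that $1\le W\le N\le|\mathcal I_i||A_i|$.

### 2.1 Regret

The average overall regret is

$$R_i^T=\frac1T\max_{\sigma_i^*}\sum_{t=1}^T\big(u_i(\sigma_i^*,\sigma_{-i}^t)-u_i(\sigma^t)\big).$$

Our starting point is the following guarantee, in which $\Delta_{u,i}$ is the range of $u_i$.

**Theorem 1** ([1, Theorem 4]) *CFR, which stores $N$ regrets, satisfies $R_i^T\le\Delta_{u,i}|\mathcal I_i|\sqrt{|A_i|}/\sqrt T$.*

From here on we rescale utilities to $[0,1]$.

### 2.2 Strategies as Choices in a Formula

The **reward** of a sequence in round $t$ is the sum of $\pi_{-i}^{\sigma^t}(z)u_i(z)$ over the terminal histories $z$ in which it is player $i$'s last move. Histories with no such move are assigned to an empty sequence. A pure strategy earns the total reward of the sequences it plays.

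Call a sequence **final** if no information set of player $i$ follows it. The reward of any other sequence can be moved to every action of the first information set following it, without changing what any strategy earns. We may therefore assume that only final sequences carry reward.

**Definition 2** *A **formula** is a binary tree whose leaves are labeled by final sequences and whose other nodes are max gates or sum gates. A **choice** at a node $v$ is a subtree rooted at $v$ that contains one child of each of its max gates and both children of each of its sum gates. Its reward is the total reward of its leaves.*

The next lemma adapts the depth reduction of Bshouty, Cleve and Eberly [12].

**Lemma 3** *For every integer $\beta\ge1$ there is a formula with at most $N'=2^\beta N$ leaves, and at most $D=3\beta\lceil N^{1/\beta}\rceil+1$ nodes on any root-to-leaf path, whose choices at the root are in reward-preserving bijection with $\mathcal V$. Every choice has at most $W$ leaves.*

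Omitted proofs are in the appendix.

### 2.3 Memory

The player's decision tree is a read-only input. In each round the learner commits to a strategy. It may then read that round's rewards as often as it likes, after which they are gone. We count all of its writable memory.

An opponent is **oblivious** if $\sigma_{-i}^1,\dots,\sigma_{-i}^T$ is an arbitrary sequence fixed in advance. It is **adaptive** if $\sigma_{-i}^t$ may depend on the entire pure strategies played by the learner in earlier rounds. Neither kind sees the learner's memory.

## 3 Crediting Subtrees

CFR needs the value of every subtree in every round, so it keeps learning in all of them at once. We can afford to learn in only a few at a time. Sampling subtrees is difficult because a learner's reward over a long period is not the sum of the rewards of learners restarted over shorter periods.

We address this by replacing each learner's reward with a **credit**. The credit is attainable, and it is almost as large as the reward of the best fixed choice. It is also a sum of small increments, so it can be estimated by sampling, as in multilevel Monte Carlo [13]. The estimates drive a copy of CFR that seldom changes its choice. Its costs can be clipped, because a shorter-lived learner takes over wherever the choice is poor. Using shorter-lived learners to shrink the range of costs is an idea of Peng and Zhang [10].

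### 3.1 Regions and Blocks

Fix a budget $W\le S\le N$, put $K=S/W$, and take the formula of Lemma 3. The integer parameters $\beta,L,r,\kappa$ are set in Section A.3.

Let $N_v$ be the number of leaves under $v$, and let $w_v$ be the largest number of leaves in a choice at $v$. The **base nodes** are the highest nodes with $N_v\le Kw_v$. Their proper ancestors are the **upper nodes**. A base node has weight $\nu_v=w_v$, and the weight of an upper node is the sum of its children's weights.

Let $n=\lceil (N')^{1/L}\rceil$. Base nodes have **level** 0. The level of an upper node $v$ is the least $\ell\ge1$ with $\nu_v\le n^\ell$, which is at most $L$. Its **region** $F_v$ is the subformula at $v$, cut off at the first nodes of lower level. These nodes are the leaves of $F_v$ and are called its **exits**.

A **probe** of $F_v$ is a random choice that selects the child $p'$ of a max gate $p$ with probability $\nu_{p'}/\nu_p$. This is balanced exploration in the sense of [14]. Let $q_e$ be the probability that the probe contains the exit $e$.

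Let $m=\max\{2,\lceil T^{1/r}\rceil\}$, and pad the horizon to $m^r$ with rounds of zero reward. Divide it repeatedly into $m$ equal parts. A resulting interval of length $m^k$ is a **block** of **height** $k$.

Let $M_v(J)$ be the largest total reward over $J$ of a fixed choice at $v$. For a node of level $\ell$ and a block of height $k$, define

$$\tau_v(J)=\sum_{t\in J}M_v(\{t\}),\qquad \omega_v(J)=\sqrt{\nu_v\tau_v(J)},\qquad b_v(J)=\Lambda^{k+1}m^{\ell+1}\omega_v(J),\tag{1}$$

where $\Lambda=42\kappa rD^2$. We call $b_v(J)$ the **allowance**. It depends only on the game and the opponent's strategies.

### 3.2 The Algorithm

A **matcher** runs regret matching [15] on two options. It picks an option with probability proportional to the positive part of its realized cumulative regret, or uniformly if neither regret is positive.

**Pure CFR** (see [16]) places a matcher at every max gate of a formula. Their picks determine a current choice at every node. A matcher's payoff for a child is the payoff of the current choice at that child.

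The procedure below plays a choice at $v$ in each round of $J$. We write $G_v(J)$ for its total reward. Calls with identical arguments share one run. The player calls it on the root and the whole horizon.

**Algorithm 1** $\mathrm{Learn}(v,J)$

If $J$ has height 0, play any fixed choice and set the credit, the increment and all estimates to zero. Otherwise let $J_1,\dots,J_m$ be the sub-blocks of $J$.

1. **Play at a base node.** Run pure CFR on the whole subformula at $v$ throughout $J$. During $J_j$, also run $\mathrm{Learn}(v,J_j)$, and let a new matcher pick between the two in each round.

2. **Play at an upper node.** Run pure CFR on $F_v$ with one step per sub-block. Call this the **planner**, and let $x_j$ be its choice for $J_j$.
   - During $J_j$, run $\mathrm{Learn}(p,J_j)$ for every node $p$ of $x_j$.
   - In each round, pass proposals up $x_j$. An exit proposes its learner's choice. At a gate $p$, a matcher that is new for this sub-block picks between the choice of $\mathrm{Learn}(p,J_j)$ and the choice assembled from the proposals of $p$'s children in $x_j$. Play the proposal of $v$.
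   - After $J_j$, evaluate $F_v$ on the estimates $\hat\rho_e(J_j)$ returned by $\mathrm{Learn}(v,J_j)$. Let $\hat Q_j(p)$ be the value at $p$. Give each child $p'$ of a max gate $p$ the cost
   $$c_j(p')=\min\{\hat Q_j(p)-\hat Q_j(p'),\ b_p(J_j)\},\tag{2}$$
   and give all other nodes cost zero. Update the planner, taking the payoff of a choice $x$ to be minus its total cost $c_j(x)$.

3. **Credit.** Let $\rho_v(J)$ be the point nearest to $G_v(J)$ in the interval
$$\Big[\sum_j\big(\rho_v(J_j)-b_v(J_j)\big),\ \sum_j\big(\rho_v(J_j)+b_v(J_j)\big)\Big].\tag{3}$$
The **increment** is $d_v(J)=\rho_v(J)-\sum_j\rho_v(J_j)$.

4. **Estimates at an upper node.** At the start of $J$, draw independent probes $X_1,\dots,X_{\kappa^2}$ of $F_v$, and run $\mathrm{Learn}(e,J)$ for every exit in a probe. At the end of $J$, set for every exit $e$ and every index $a$
$$Y_a(e,J)=\sum_jY_a(e,J_j)+\mathbf 1[e\in X_a]\,\frac{d_e(J)}{q_e},$$
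where $Y_a(e,J_j)$ comes from $\mathrm{Learn}(v,J_j)$. Let $\hat\rho_e(J)$ be the median of $Y_a(e,J)$ over $a$.

The following is our main result.

**Theorem 4** *For every $\delta\in(0,1)$ there is a constant $c$ with the following property. For every game in which player $i$ has perfect recall, every $T$, and every $S\in[W,N]$, Algorithm 1 uses at most $cSN^\delta\log^c(NT)$ bits and takes time polynomial in $N$ and $\log T$ per round. Against every oblivious opponent, with probability at least $1-1/(NT)$,*

$$R_i^T\le c\,(NT)^\delta\sqrt{\frac{NW}{ST}}.$$

Set aside the factor $(NT)^\delta$. At $S=N$ this is the optimal rate $\sqrt{W/T}$. At $S=W$ it is at most $\sqrt{|\mathcal I_i||A_i|/T}$, which is smaller than the bound of Theorem 1 by a factor $\sqrt{|\mathcal I_i|}$, while the memory falls from $N$ to $W$. In the binary example of the introduction, regret $\epsilon$ takes memory about $\sqrt N$ and about $N/\epsilon^2$ rounds.

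## 4 Application to Self-Play

Theorem 4 does not cover self-play, where each player reacts to the other. This restriction cannot be removed. Even at one information set, where $W=\log_2N$, vanishing regret against adaptive opponents requires roughly $\sqrt N$ memory [11]. That paper also shows that roughly $\sqrt N$ memory suffices there. We extend this to trees by drawing the player's upper choices in advance and learning only at the base nodes they will need.

**Theorem 5** *For every $\delta\in(0,1)$ there is a constant $c$ with the following property. For every game in which player $i$ has perfect recall, every $\epsilon\in(0,1)$, and every $T\ge cW^2N^{1/2+\delta}/\epsilon^3$, there is a polynomial-time learner that uses at most $cWN^{1/2+\delta}\epsilon^{-1}\log^c(NT)$ bits and satisfies $\mathbf E[R_i^T]\le\epsilon$ against every adaptive opponent.*

In a two-player zero-sum game, the duality gap of the average strategies equals $R_1^T+R_2^T$. This gives an equilibrium guarantee.

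**Corollary 6** *If both players of a zero-sum game use this learner with independent randomness, and $T$ meets both requirements, then their average strategies have expected duality gap at most $2\epsilon$.*

Rewards can be recomputed from the opponent's current pure strategy by traversing the game. The average need not be stored: to play it, keep the strategy of one uniformly random round. For example, if each turn offers eight actions followed by a binary observation, then $W=\Theta(N^{1/4})$ and the learner's memory is about $N^{3/4}/\epsilon$.

## 5 Lower Bounds

Consider the following game, with $w\ge1$ and $A\ge2$. The opponent selects $j\in\{1,\dots,w\}$ and $y\in\{0,1\}^A$. The player sees only $j$, selects an action $a$, and receives $y_a$. Here $N=wA$ and $W=w\log_2A$.

**Theorem 7** *Let $T$ be a multiple of $w$. For every learner that carries $S\ge1$ bits between rounds of this game, some oblivious opponent forces*

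$$\mathbf E[R_i^T]\ge\frac1{96}\min\Big\{1,\sqrt{\frac{Nw}{ST}}\Big\}.$$

*If $S\le w/8$, some oblivious opponent forces $\mathbf E[R_i^T]\ge1/4$.*

Thus the exponents of $N$, $W$, $S$ and $T$ in Theorem 4 are optimal in the worst case over games, and the range of budgets cannot be extended much below $W$. The first bound extends the single-information-set bound of [9]. Its proof follows the hide-and-seek argument of Shamir [17].

## 6 Conclusion

Against oblivious opponents, we determined the worst-case trade-off between memory and regret in extensive games, up to an arbitrarily small power of $NT$. Against adaptive opponents and in self-play, we obtained sublinear memory whenever $W/\epsilon$ is polynomially smaller than $\sqrt N$. We have not shown that the dependence on $W$ in the adaptive bound is optimal, or that $(NT)^\delta$ can be replaced by logarithmic factors. The constants are large, and we make no claim about practical performance.

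## A Appendix

### A.1 Proof of Lemma 3

Represent an information set by the maximum over its actions. Represent a sequence that is not final by the sum of the information sets immediately following it. Perfect recall makes this a tree. Splitting large gates and contracting unary ones gives a formula with at most $N$ leaves whose choices correspond to $\mathcal V$.

Suppose a strategy plays $w$ final sequences. None of their information sets follows another, so changing the action at any subset of them gives $2^w$ distinct members of $\mathcal V$. Hence $w\le W$.

To reduce the depth, let $b=\lceil N^{1/\beta}\rceil$ and consider a formula with at most $b^j$ leaves. Give the node $v$ the class $\lceil N_v/b^{j-1}\rceil\le b$. A node of class at least 2 has at most one child of its own class. The nodes of each such class therefore form disjoint paths.

On a maximal such path $v_1,\dots,v_k$, listed from the top, the side subformulas of $v_1,\dots,v_{k-1}$ have fewer than $b^{j-1}$ leaves in total. Replace $v_1$ by

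$$\max(v_k+F',\,F'').$$

Here $F'$ is the sum of the side subformulas at sum gates. The formula $F''$ describes the choices that avoid $v_k$. It is obtained by replacing the last max gate among $v_1,\dots,v_{k-1}$ by its side subformula. Omit $F'$ or $F''$ if there is no gate of the corresponding kind.

This replacement preserves the choices and their leaves, and it uses each side leaf at most twice. After all such replacements, a path from the root meets at most $3b$ nodes before entering a subformula with at most $b^{j-1}$ leaves. Recurse on those subformulas. Starting from $j=\beta$ gives the stated bounds. ■

### A.2 Regret Matching

**Lemma 8** *Fix a sequence of payoff pairs that differ by at most $a_j$ at step $j$, and let $s^2=\sum_ja_j^2$. For $\kappa\ge2$, a matcher's realized regret exceeds $\kappa s$ with probability at most $e^{-\kappa^2/16}$.*

**Proof:** Let $z_j$ be the vector of instantaneous regrets and $R_j=z_1+\dots+z_j$. Then $\|z_j\|\le a_j$ and

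$$\|R_j^+\|^2\le\|R_{j-1}^+\|^2+2\langle R_{j-1}^+,z_j\rangle+a_j^2.$$

The sampling rule makes the inner products martingale differences. Stop when $\|R_j^+\|$ first exceeds $\kappa s$. Up to and including that step, the $j$th difference is at most $\kappa sa_j$ in absolute value. Stopping requires their sum to exceed $(\kappa^2-1)s^2/2\ge3\kappa^2s^2/8$. By Azuma's inequality this has probability at most $e^{-9\kappa^2/128}$. ■

We also use the decomposition behind [1, Theorem 3], in the following form.

**Lemma 9** *Suppose that in each step the payoff of a choice is a sum of payoffs on its nodes. The regret of pure CFR against a fixed choice $y$ is the sum, over the max gates of $y$, of the matcher's regret against the child in $y$.*

**Proof:** At a sum gate, the regrets at the two children add. At a max gate, add and subtract the payoff of the current choice at the child in $y$. This gives the matcher's regret plus the regret at that child. Induction on the formula completes the proof. ■

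### A.3 Proof of Theorem 4

Set

$$L=\lceil4/\delta\rceil,\qquad r=\lceil2(L+1)/\delta\rceil,\qquad\beta=\lceil4(r+1)/\delta\rceil.$$

Constants in $O(\cdot)$ may depend on $\delta$.

#### A.3.1 Weights

Rewards are nonnegative and every node belongs to some choice at the root, so $M_v(\{t\})\le1$.

Let $x$ be a choice at $v$, and let $U\subseteq x$ be an antichain, meaning that no node of $U$ is an ancestor of another. The parts of $x$ below the nodes of $U$ can be replaced independently. Therefore

$$\sum_{p\in U}\tau_p(J)\le\tau_v(J),\qquad\sum_{p\in U}w_p\le w_v.\tag{4}$$

For base and upper nodes we also have $\sum_{p\in U}\nu_p\le\nu_v$. A choice is a union of at most $D$ antichains. For a choice $x$ of a region, Cauchy–Schwarz thus gives

$$\sum_{p\in U}\omega_p(J)\le\omega_v(J),\qquad\sum_{p\in x}\omega_p(J)\le D\,\omega_v(J).\tag{5}$$

Over the sub-blocks of $J$,

$$\sum_j\omega_v(J_j)^2=\omega_v(J)^2,\qquad\sum_j\omega_v(J_j)\le\sqrt m\,\omega_v(J).\tag{6}$$

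For every choice $x$ of $F_v$, summing over its exits gives

$$\sum_{e\in x}\frac{\nu_e}{q_e}=\nu_v.\tag{7}$$

This follows by induction. Weights add at a sum gate, and at a max gate $p$ the selected child $p'$ contributes $\nu_{p'}/(\nu_{p'}/\nu_p)=\nu_p$.

Finally, the weight $\nu$ of the root satisfies

$$\nu\le2DN'/K.\tag{8}$$

If the root is a base node, then $\nu\le W\le N/K$. Otherwise each base node $e$ has an upper parent $p$, with $w_e\le w_p<N_p/K$. Each parent has two children, and $\sum_pN_p\le DN'$.

#### A.3.2 The Good Event

For the analysis, give every pair $(v,J)$ its own independent coins. This defines the run of $\mathrm{Learn}(v,J)$ whether or not it is called. Every call to it occurs at the start of $J$, and identical calls share a run. So the algorithm evaluates exactly the required part of this family of runs. Since the opponent is oblivious, the rewards do not depend on any coins.

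A matcher's payoffs do not depend on its own coins, so Lemma 8 applies after conditioning on all other coins. There are two cases.

- A matcher acting once per round at a node $p$ compares two choices at $p$. Their rewards differ by at most $M_p(\{t\})\le1$. Its regret bound over a block $J$ is $\kappa\sqrt{\tau_p(J)}$.
- A planner's matcher at $p$ sees payoffs in $[-Db_p(J_j),0]$, by (2) and (5). Its regret bound is $\kappa D\big(\sum_jb_p(J_j)^2\big)^{1/2}$.

Next consider an estimate made at $v$ for an exit $e$. Credits telescope, so $\rho_e(J)=\sum_{J'\subseteq J}d_e(J')$, where $J'$ ranges over blocks. These increments are independent of the probes drawn at $v$. Given the increments, the variables $Y_a(e,J)$ are independent, with mean $\rho_e(J)$ and variance at most $\sum_{J'\subseteq J}d_e(J')^2/q_e$.

By Chebyshev's inequality, each lies within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, their median satisfies

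$$|\hat\rho_e(J)-\rho_e(J)|\le2\Big(\frac1{q_e}\sum_{J'\subseteq J}d_e(J')^2\Big)^{1/2}\tag{9}$$

except with probability $e^{-\kappa^2/8}$.

The whole family contains polynomially many matchers and estimates in $NT$. A suitable odd $\kappa=O(\sqrt{\log NT})$ therefore makes all these bounds hold with probability at least $1-1/(NT)$. We assume this event below.

#### A.3.3 The Induction

For an upper node $v$, let $Q_v(J)=\max_x\sum_{e\in x}\rho_e(J)$, where $x$ ranges over the choices of $F_v$.

**Lemma 10** *For every base or upper node $v$ and every block $J$,*

$$M_v(J)-b_v(J)\le\rho_v(J)\le G_v(J).\tag{10}$$

*If $v$ is upper, then also*

$$G_v(J)\ge Q_v(J)-b_v(J)/2.\tag{11}$$

**Proof:** We use induction on level plus height. At height 0 all credits vanish, and $M_v(J)=\tau_v(J)\le\sqrt{\tau_v(J)}\le b_v(J)$. Now let $J$ have height $k\ge1$, let $v$ have level $\ell$, and write $\omega=\omega_v(J)$.

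We first prove (11). Put $\gamma=\Lambda^km^{\ell+1}$. Then $b_p(J_j)=\gamma\omega_p(J_j)$ at every gate $p$ of $F_v$, and $b_v(J)=\Lambda\gamma\omega$.

*Estimation error.* Exits have level less than $\ell$. By (3) and (6), for every exit $e$ and every block $J'\subseteq J$,

$$|d_e(J')|\le\gamma\,\omega_e(J')/\sqrt m.\tag{12}$$

The blocks of each height partition $J_j$, and at most $r$ heights contribute. So (9) bounds the error of $\hat\rho_e(J_j)$ by $2\gamma\sqrt{r/m}\,\sqrt{\nu_e\tau_e(J_j)/q_e}$. By Cauchy–Schwarz, (4) and (7), every choice $x$ of $F_v$ satisfies

$$\sum_{e\in x}|\hat\rho_e(J_j)-\rho_e(J_j)|\le E_j:=2\gamma\sqrt{r/m}\;\omega_v(J_j).\tag{13}$$

By (6), $\sum_jE_j\le2\sqrt r\,\gamma\omega$.

*Reward in one sub-block.* Walk down $x_j$ from $v$. Stop at an exit, or at a max gate $p$ whose child in $x_j$ has cost $b_p(J_j)$. Let $U$ be the set of stopping nodes, and let $U'\subseteq U$ consist of those that are not exits.

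No visited node has a clipped cost. Hence $\sum_{p\in U}\hat Q_j(p)$ equals $\hat Q_j(v)$ minus the costs of the visited nodes. Each $p\in U'$ has an unvisited child in $x_j$ of cost $b_p(J_j)$, and all costs are nonnegative. Therefore

$$\sum_{p\in U}\hat Q_j(p)-\sum_{p\in U'}b_p(J_j)\ge\hat Q_j(v)-c_j(x_j).\tag{14}$$

Extend the visited part to a choice $x'$ of $F_v$ by attaching, at each $p\in U'$, a choice that attains $\hat Q_j(p)$. Such a node $p$ has level $\ell$, so $F_p$ is the part of $F_v$ below it. By induction, $G_p(J_j)\ge Q_p(J_j)-b_p(J_j)$ on $U'$, and $G_e(J_j)\ge\rho_e(J_j)$ at exits. Using (13) for $x'$ and then (14),

$$\sum_{p\in U}G_p(J_j)\ge\sum_{e\in x'}\rho_e(J_j)-\sum_{p\in U'}b_p(J_j)\ge\hat Q_j(v)-c_j(x_j)-E_j.$$

Now compare each matcher on $U'$ with the learner at its node, and each matcher above $U$ with the proposals of its children. By (5), their regrets total at most $\kappa D\omega_v(J_j)$. The reward of $\mathrm{Learn}(v,J)$ during $J_j$ is thus at least

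$$\hat Q_j(v)-c_j(x_j)-E_j-\kappa D\omega_v(J_j).\tag{15}$$

*The planner.* Let $y$ attain $Q_v(J)$. By Lemma 9, (6) and (5),

$$\sum_j\big(c_j(x_j)-c_j(y)\big)\le\kappa D\gamma\sum_{p\in y}\omega_p(J)\le\kappa D^2\gamma\omega.\tag{16}$$

Without clipping, the cost of $y$ would be exactly $\hat Q_j(v)-\sum_{e\in y}\hat\rho_e(J_j)$, and clipping only lowers it. So by (13), (12) and (5),

$$\sum_j\big(\hat Q_j(v)-c_j(y)\big)\ge\sum_{e\in y}\big(\rho_e(J)-d_e(J)\big)-\sum_jE_j\ge Q_v(J)-\gamma\omega-\sum_jE_j.\tag{17}$$

Sum (15) over $j$ and apply (16), (17), (6) and $\sqrt m\le\gamma$. This gives

$$Q_v(J)-G_v(J)\le\big(\kappa D^2+\kappa D+4\sqrt r+1\big)\gamma\omega\le b_v(J)/6,\tag{18}$$

which proves (11).

*Comparison with a fixed choice.* We claim that $G_v(J)\ge M_v(J)-b_v(J)$. If $v$ is upper, then (10) at its exits and (5) give $M_v(J)\le Q_v(J)+b_v(J)/m$. The claim follows from (11) and $m\ge2$.

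If $v$ is a base node, Lemma 9, (4) and Cauchy–Schwarz bound the regret of its copy of pure CFR by $\kappa D\sqrt{w_v\tau_v(J)}=\kappa D\omega$. The $m$ additional matchers lose at most $\kappa\sqrt m\,\omega$. The sum of these is at most $b_v(J)$.

*The credit.* In each sub-block, the matcher that decides the play at $v$ has $\mathrm{Learn}(v,J_j)$ as an option. Hence

$$G_v(J)\ge\sum_j\Big(G_v(J_j)-\kappa\sqrt{\tau_v(J_j)}\Big)\ge\sum_j\big(\rho_v(J_j)-b_v(J_j)\big).$$

So $G_v(J)$ is at least the left endpoint of (3), and $\rho_v(J)$ is the smaller of $G_v(J)$ and the right endpoint. By induction, the right endpoint is at least $\sum_jM_v(J_j)\ge M_v(J)$. Together with the claim, this proves (10). ■

Apply (10) to the root and the whole horizon, where $\tau\le T$. With (8), we obtain

$$R_i^T\le\Lambda^{r+1}m^{L+1}\sqrt{\frac{2DN'W}{ST}}.$$

Our parameters give $D^{2r+2}=O(N^{\delta/2})$, $\sqrt D=O(N^{\delta/8})$, $m^{L+1}=O(T^{\delta/2})$ and $\kappa^{r+1}=O((NT)^{\delta/4})$. The regret bound follows.

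#### A.3.4 Memory, Precision, and Time

Each gate in a region of level $\ell$ has weight greater than $n^{\ell-1}$. So the region has at most $n$ gates at each depth, and $O(nD)$ nodes in all. A run at an upper node therefore stores $O(\kappa^2nD+w_v)$ numbers. A run at a base node stores $O(N_v)=O(Kw_v)$ numbers.

At any moment, the runs called directly by $\mathrm{Learn}(v,J)$ sit on one choice and on the exits of $\kappa^2$ probes. By (4), the values $w_p$ of their nodes sum to at most $(D+\kappa^2)w_v$. Each call lowers level plus height, and finished runs are discarded. The number of stored values is therefore

$$O\big(W(K+\kappa^2nD)(1+D+\kappa^2)^{L+r}\big)=O\big(SN^{3\delta/4}\log^{O(1)}(NT)\big).$$

To bound their length, round the rewards down to multiples of $\xi=1/(NT)$. This changes the total regret by at most 1. Round the allowances up to multiples of $\xi$. Store $q_eY_a$ in place of $Y_a$, and round each median to a multiple of $\xi$. All these values then have $O(\log NT)$ bits.

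If $\tau_v(J)=0$, the quantities for $v$ and $J$ vanish and need no rounding. Otherwise $\omega_v(J)\ge\xi$, so an allowance at most doubles and the error bounds used in (13) at most triple. The factor of three between (18) and (11) absorbs these changes.

No table describing the balanced formula is needed. Each of the constantly many transformations in Section A.1 requires only tree traversal and leaf counting, so its output can be recomputed on demand in logarithmic space. The values $w_v$, $\nu_v$, $q_e$ and $M_v(\{t\})$ can be recomputed by depth-first search with $O(D\log NT)$ bits. All of this takes polynomial time per round. ■

### A.4 Proof of Theorem 5

Let $\alpha=\epsilon/6$. Exponential weights with rate $\alpha$, over $V$ options with rewards in $[0,1]$, earns at least $(1-\alpha)M-(\ln V)/\alpha$, where $M$ is the best total reward. Over the choices of a formula it needs only the cumulative leaf rewards. Indeed, total weights add at max gates and multiply at sum gates, which allows sampling from the top down [2].

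If $\alpha\sqrt N<W$, use this algorithm on the whole game. It stores $O(N)=O(W\sqrt N/\epsilon)$ numbers and has expected average regret at most $2\alpha$.

Otherwise put $K=\alpha\sqrt N/W$ and $\beta=\lceil1/\delta\rceil$, and define base nodes and weights as in Section 3.1. By (8), $\nu=O(WN^{1/2+\delta}/\epsilon)$. Let $F$ be the formula cut off at the base nodes. Set

$$B=\lceil W/\alpha^2\rceil=O(\sqrt N/\epsilon),\qquad\eta=\frac{\alpha}{2\nu+B},$$

and divide time into epochs of $B$ rounds, the last possibly shorter.

**A learner with full memory.** Every base node $e$ runs exponential weights with rate $\alpha$, restarted in each epoch. Let $a^t(e)$ be the reward of its mixed choice in round $t$.

In round $t$, draw a probe $X^t$ of $F$ and put $\hat a^t(e)=\mathbf 1[e\in X^t]\,a^t(e)/q_e$. Extend $a^t$ and $\hat a^t$ to choices of $F$ by summation. During an epoch, let $\pi(x)$ be proportional to $\exp\big(\eta\sum_t\hat a^t(x)\big)$, where the sum covers the completed epochs. In each round, draw $x^t\sim\pi$ and complete it by sampling from its base learners.

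**Regret.** By (7), $q_e\ge1/\nu$. So $a^t(x)\in[0,1]$ and $\hat a^t(x)\in[0,\nu]$. An epoch's probes do not affect play within that epoch, so they are independent of its rewards. Condition on these rewards and on the earlier epochs. Then $\hat a^t(x)$ has mean $a^t(x)$ and second moment at most $\nu$. Since $\eta\nu\le1$,

$$\mathbf E\,e^{\pm\eta\hat a^t(x)}\le e^{\pm\eta a^t(x)+\eta^2\nu}.$$

For an epoch of length $B'\le B$, Hoeffding's lemma gives

$$\mathbf E_{x\sim\pi}\exp\Big(\eta\sum_ta^t(x)\Big)\le\exp\Big(\eta\sum_t\mathbf E_{x\sim\pi}a^t(x)+\eta^2BB'\Big).$$

Let $C(x)$, $\hat C(x)$ and $P$ be the totals over all rounds of $a^t(x)$, $\hat a^t(x)$ and $\mathbf E_{x\sim\pi}a^t(x)$. Applying the two inequalities one epoch at a time yields

$$\mathbf E\sum_xe^{\eta(\hat C(x)-P)}\le|\mathcal V|\,e^{\eta^2(\nu+B)T},\qquad\mathbf E\sum_xe^{\eta(C(x)-\hat C(x))}\le|\mathcal V|\,e^{\eta^2\nu T}.$$

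By Jensen's inequality,

$$\mathbf E\big[\max_xC(x)-P\big]\le2W/\eta+\eta(2\nu+B)T\le2\alpha T,$$

where the last step uses $T\ge2W(2\nu+B)/\alpha^2$. This holds when $c$ is large enough.

The learner's expected reward is $\mathbf E[P]$, because the opponent does not see the current draws. For the base nodes in any choice of $F$, the logarithms of their numbers of choices sum to at most $\ln|\mathcal V|\le W$. So if $M$ is the best total reward of a pure strategy,

$$\max_xC(x)\ge(1-\alpha)M-\lceil T/B\rceil W/\alpha\ge M-3\alpha T.$$

Hence $\mathbf E[R_i^T]\le5\alpha$.

**Memory.** Draw all the choices $x^t$ and probes $X^t$ of an epoch at its start, and run only the base learners that they contain. The opponent cannot see these draws early, so the distribution of play is unchanged. The formula $F$ has $O(\nu)$ nodes. By (4), the active base learners store $O(BKW)=O(W\sqrt N/\epsilon)$ numbers.

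Keeping $O(\log NT)$ bits per number changes each sampling distribution by at most $T^{-3}$ in total variation. This adds at most $\alpha$ to the expected average regret. ■

### A.5 Proof of Theorem 7

We draw the opponent's sequence at random. We may then fix the learner's coins and treat it as deterministic.

**The first bound.** Let $\epsilon=\frac1{12}\min\{1,\sqrt{Nw/(ST)}\}$. Draw $\theta_1,\dots,\theta_w$ independently, each equal to 0 with probability $1/2$ and otherwise uniform on $\{1,\dots,A\}$.

The opponent makes $T/w$ sweeps through $j=1,\dots,w$. Given $\theta$, all reward bits are independent. They are fair, except that the bit of action $\theta_j$ at $j$ has mean $1/2+\epsilon$ when $\theta_j\ne0$.

Let $\mu_s$ be the memory after sweep $s$, and let $P_\theta$ be the law of $(\mu_s)_s$. Let $y_{s,j,a}$ be the bit of action $a$ at $j$ in sweep $s$. Define

$$\iota_\theta(j,a)=\sum_sI_\theta(\mu_s;\,y_{s,j,a}\mid\mu_{<s}),$$

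where $I_\theta$ is mutual information in nats. The bits of a sweep are independent given $\mu_{<s}$, and $\mu_s$ has entropy at most $S$. Therefore

$$\sum_{j,a}\iota_\theta(j,a)\le ST/w.\tag{19}$$

Suppose $\theta_j=0$, and obtain $\theta'$ by changing $\theta_j$ to $a$. Fix $\mu_{<s}$. Let $P^0$ and $P^1$ be the laws of $\mu_s$ given the two values of $y_{s,j,a}$, and put $\phi=(P^1-P^0)/(P^1+P^0)$.

The conditional law of $\mu_s$ under $\theta'$ has density $1+2\epsilon\phi$ with respect to its law under $\theta$, and $\mathbf E_\theta\phi=0$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the conditional divergence is at most $4\epsilon^2\mathbf E_\theta\phi^2$. Under $\theta$, the posterior mean of the bit is $(1+\phi)/2$. So by Pinsker's inequality the conditional mutual information is at least $\mathbf E_\theta\phi^2/2$. The chain rule now gives

$$\mathrm{KL}(P_\theta\|P_{\theta'})\le8\epsilon^2\iota_\theta(j,a).$$

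Average over uniform $(j,a)$ and over $\theta$ conditioned on $\theta_j=0$. By (19), the average of $\iota_\theta(j,a)$ is at most $2ST/(Nw)$. By the inequalities of Pinsker and Jensen, the average total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $\sqrt{8\epsilon^2ST/(Nw)}\le1/4$.

The play at $j$ in sweep $s$ depends only on $\mu_{s-1}$ and on that sweep's bits at earlier information sets. Those bits are independent of $\mu_{s-1}$ and have the same law under $\theta$ and $\theta'$. So when $\theta_j\ne0$, the learner plays $\theta_j$ with average probability at most $1/A+1/4\le3/4$. Its expected average regret against the strategy that plays the favored actions is at least $\frac12\cdot\frac14\cdot\epsilon$, which is the first bound.

**The second bound.** Draw $\theta$ uniformly from $\{1,2\}^w$. In each round choose $j$ uniformly and reward only the action $\theta_j$. The strategy $\theta$ always earns 1.

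In a given round the learner plays one of at most $2^S$ fixed strategies. Averaged over $j$, the reward of each is a mean of $w$ independent variables in $[0,1]$, each with expectation at most $1/2$. By Hoeffding's lemma, the expected maximum of these means is at most $1/2+\sqrt{S\ln2/(2w)}$. This is less than $3/4$ when $S\le w/8$. ■
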